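# Controlling Fairness in Dynamic Learning-to-Rank: A One-Step Convergence Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A ranking system that serves a stream of users also divides their attention among the providers of its items. The FairCo controller of Morik, Singh, Hong and Joachims steers this division, and their main theorem states that its exposure disparity after $\tau$ steps is $O(1/\tau)$, whatever the initial unfairness. We give a one-paragraph proof of this theorem under its original hypotheses. The proof inspects a single pair of items in a single ranking, namely the ranking at which the cumulative gap between two groups first reaches its maximum. It needs no lemmas, no induction, and no separate treatment of large and small disparities. In addition, the same idea shows that FairCo converges in the position-based model whenever any policy can.

## 1 Introduction

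We study the allocation of exposure in dynamic learning-to-rank (LTR), where each ranking may depend on everything that happened before it. News feeds, stores and streaming services all face this problem. A natural goal is that each group of items should, over time, receive exposure in proportion to its merit [3, 12].

FairCo [9] pursues this goal by adding a bonus to the relevance scores of groups that have fallen behind. Its guarantee [9, Theorem 7.1] was proved by following the controller through time. One lemma treats steps that begin with a large disparity, a second treats steps that begin with a small one, and an induction joins the two.

In this paper, we show that it suffices to examine one step. When the gap between two groups reaches a new maximum, the group that gained must have had some item ranked above an item of the other group. Comparing the scores of these two items bounds the maximum. Sections 4 and 5 give the definitions and the theorem, and Appendix A contains the entire proof.

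## 2 Motivation

Take two news articles, each forming its own group with target merit 1. The top position receives exposure 1 and the other position receives none. For every arriving user, the predicted relevance is 1 for the first article and 0 for the second. The controller gives the trailing article a bonus of $0.01$ per unit of exposure by which it trails, and ties favor the first article. Starting from zero, the lead of the first article is

$$1,\ 2,\ \dots,\ 100,\ 101,\ 100,\ 101,\ \dots$$

We can bound this sequence without computing it. At the step where the lead first peaks, the first article was ranked on top despite its rival's bonus. That bonus was therefore at most 1. So the lead was at most 100 before this step and at most 101 after it.

The general proof is the same, with a feasibility condition supplying the two items to compare.

## 3 Related Work

Merit-based exposure and its amortization over time come from Singh and Joachims [12] and Biega et al. [3]. Morik et al. [9] introduced FairCo, and theirs is the only earlier proof of its convergence theorem that we know. Later work describes the achievable exposures [8], optimizes fairness objectives online [13], and derives proportional control from Lagrangian updates [4].

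Bounds on cumulative imbalance are also familiar from fair queueing [6, 11]. The closest recent result is by Pokou [10, Theorem 5], for a rule that selects one item per step and starts from zero imbalance, under a different availability assumption. Its brief proof has the same two parts as that of [9]: an excessive imbalance cannot grow, and any other imbalance grows by a bounded amount.

Examining one extremal step is a classical device, which we borrow from the standard analysis of Graham's list scheduling [7] through the job that finishes last. Our extension in Section 6.3 borrows a second idea, a quadratic bound on the surplus of every subset, from the analysis of greedy carpool scheduling (see [2, 5]). Related boundedness results hold for greedy error diffusion on polytopes [1]. Our proofs do not invoke any of these results.

## 4 Fairness in Dynamic LTR

Let $G_1,\dots,G_m$, with $m\ge2$, be disjoint nonempty groups in a finite set of items. Group $G_i$ has a fixed target merit $M_i>0$, written $\hat{Merit}(G_i)$ in [9]. At step $t=1,2,\dots$, a request $x_t$ arrives, the system presents a ranking $\sigma_t$, and item $d$ receives exposure $p_t(d)$. The exposure of a group is

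$$Exp_t(G_i)=\frac1{|G_i|}\sum_{d\in G_i}p_t(d).$$

We write the cumulative exposure per unit of merit, and the **gap** between two groups, as

$$S_\tau(i)=\sum_{t=1}^{\tau}\frac{Exp_t(G_i)}{M_i},\qquad X_\tau(i,j)=S_\tau(i)-S_\tau(j). \tag{1}$$

The pairwise and overall exposure disparities of [9], with respect to the target merits, are then

$$D^E_\tau(G_i,G_j)=\frac{X_\tau(i,j)}{\tau},\qquad 
\overline D^E_\tau=\frac{2}{m(m-1)}\sum_{i<j}\bigl|D^E_\tau(G_i,G_j)\bigr|. \tag{2}$$

## 5 Dynamically Controlling Fairness

FairCo(Exp) uses a relevance model $\hat R$ and a gain $\lambda>0$. At step $t$, its error term for an item of $G_i$ is $(t-1)\max_k D^E_{t-1}(G_k,G_i)$. In the notation (1), the policy thus sorts the items by decreasing score

$$\hat R(d\mid x_t)+\lambda\Bigl(\max_k S_{t-1}(k)-S_{t-1}(i)\Bigr),\qquad d\in G_i. \tag{3}$$

Ties may be broken arbitrarily, and $\hat R$ may be retrained between steps. Running the policy *from time* $\tau_0$ means using it at all steps $t>\tau_0$. The earlier rankings are arbitrary.

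Some targets cannot be met by any policy. We adopt the feasibility condition of [9, Eq. (18)]: for all $i\ne j$ and all $t$,

$$G_j\text{ is entirely above }G_i\text{ in }\sigma_t
\quad\Longrightarrow\quad
\frac{Exp_t(G_j)}{M_j}\ge\frac{Exp_t(G_i)}{M_i}. \tag{4}$$

This gives us everything needed to state the theorem, which we do with explicit constants.

**Theorem 5.1** (Morik et al. [9]). *Let the target merits $M_i>0$ satisfy (4), and let $\hat R(d\mid x)\in[0,1]$, $0\le p_t(d)\le p_{\max}$ and $\lambda>0$. Put $B=1/\lambda+p_{\max}/\min_i M_i$. If FairCo(Exp) runs from time $\tau_0$ after an arbitrary history, then for every $\tau>\tau_0$,*

$$\overline D^E_\tau\le\frac1\tau\cdot\frac{2}{m(m-1)}\sum_{i<j}\max\bigl\{|X_{\tau_0}(i,j)|,\,B\bigr\}. \tag{5}$$

*In particular, $\overline D^E_\tau=O(1/\tau)$.*

Appendix A gives the proof. The bound holds for every sequence of requests, and exposure may depend on the request and the time as well as on the ranking.

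## 6 Evaluating the Argument

We now compare the proof with the original one and ask how far it reaches. Nothing in this section is needed for Theorem 5.1.

### 6.1 In what sense is the proof simpler?

Both proofs rest on the same three hypotheses: bounded relevance, bounded exposure, and feasibility. The proof in [9] reasons from the size of the gap to the shape of the ranking. It chooses a threshold and shows that above it, all items of one group outrank all items of the other. It treats gaps below the threshold separately, using a maximum $\Delta$ over all rankings. It then formulates an invariant and verifies it by induction in both regimes.

Our proof reasons from one ranking back to the size of the gap. Each hypothesis is used once, and all at the same step. No threshold or invariant has to be chosen, since the bound emerges from one score comparison.

This comparison also settles a detail that the original leaves implicit. The first lemma in [9, Appendix B] infers that the trailing group is ranked higher because its bonus exceeds 1. With three or more groups, both bonuses can exceed 1, and it is their difference that matters. Inequality (7) uses the difference directly.

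### 6.2 Does the shorter proof lose anything?

It does not. In the example of Section 2 we have $B=101$, and (5) is an equality at every odd $\tau\ge101$. So neither the rate nor the constant can be improved in general. Moreover, the term $p_{\max}/M_i$ in (8) can be replaced by any upper bound on $X_t-X_{t-1}$. Using $\Delta$ recovers exactly the explicit bound of [9, Appendix B].

### 6.3 Does the idea extend beyond the pairwise condition?

Condition (4) can be restrictive. For three single-item groups and position exposures $(1,1,0)$, it holds for all rankings only if the three merits are equal. We can weaken it by comparing sets of groups.

Let $[m]=\{1,\dots,m\}$ and $Z=\sum_k|G_k|M_k$. The fair share of $G_i$ is $w_i=|G_i|M_i/Z$. For $A\subseteq[m]$, write

$$w(A)=\sum_{i\in A}w_i,\qquad P_t(A)=\sum_{i\in A}\sum_{d\in G_i}p_t(d).$$

We require only that groups at the bottom receive no more than their joint share: for all $A$ and $t$,

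$$\begin{gathered}\text{every group outside }A\text{ is entirely above every group in }A\text{ in }\sigma_t\\ \Longrightarrow\quad P_t(A)\le w(A)\,P_t([m]).\end{gathered} \tag{6}$$

Summing the inequalities in (4) over $i\in A$ and $j\notin A$ with weights $w_iw_j$ shows that (4) implies (6). In the three-item example, (6) asks only that no item hold more than half of the total merit.

**Theorem 6.1.** *Replace (4) by (6) in the hypotheses of Theorem 5.1. Then $\overline D^E_\tau\le 2K/\tau$ for all $\tau>\tau_0$, where*

$$K=\max\Bigl\{\max_{i,j}X_{\tau_0}(i,j),\ B/\min_i w_i\Bigr\}.$$

*Conversely, suppose that the groups cover all items and that exposure is a fixed non-increasing function of rank. If some ranking violates (6), then no policy achieves $\overline D^E_\tau\to0$.*

The proof, in Appendix B, takes the earliest maximum over sets as well as times.

## 7 Conclusions

The convergence of FairCo follows from comparing two scores at the moment a gap peaks. This proves the original theorem in one paragraph, with a bound that is attained. Applied to sets of groups, the same idea shows that in the position-based model FairCo reaches every achievable merit-proportional allocation at rate $O(1/\tau)$.

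## A Convergence of FairCo

**Proof of Theorem 5.1.** Fix $i\ne j$ and write $X_s=X_s(i,j)$. Let $t$ be the earliest time in $\{\tau_0,\dots,\tau\}$ at which $X$ is largest. If $t=\tau_0$, then $X_\tau\le X_{\tau_0}$. Otherwise $X_t>X_{t-1}$, which says that $Exp_t(G_i)/M_i>Exp_t(G_j)/M_j$. By (4), some $d\in G_i$ is then ranked above some $d'\in G_j$ in $\sigma_t$. Comparing their scores (3), in which the maximum cancels, gives

$$\lambda X_{t-1}\le\hat R(d\mid x_t)-\hat R(d'\mid x_t)\le1, \tag{7}$$

and hence

$$X_\tau\le X_t\le X_{t-1}+\frac{p_{\max}}{M_i}\le B. \tag{8}$$

Exchanging $i$ and $j$ negates $X$, so $|X_\tau|\le\max\{|X_{\tau_0}|,B\}$. Dividing by $\tau$ and averaging over pairs yields (5). ∎

## B Convergence under the Weaker Condition

This appendix concerns only the extension in Section 6.3.

**Proof of Theorem 6.1.** Let $\bar S_t=\sum_k w_kS_t(k)$, and define the surplus of a set $A$ as $Y_t(A)=\sum_{i\in A}w_i\,(S_t(i)-\bar S_t)$. From (1) and $\sum_k w_k=1$,

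$$Y_t(A)=\sum_{i\in A,\ j\notin A}w_iw_jX_t(i,j)=\frac1Z\sum_{s=1}^t\bigl(P_s(A)-w(A)P_s([m])\bigr). \tag{9}$$

Put $F_t(A)=Y_t(A)-K\,w(A)(1-w(A))$. By (9) and the choice of $K$, we have $F_{\tau_0}(A)\le0$ for all $A$. Maximize $F_t(A)$ over $\tau_0\le t\le\tau$ and $A\subseteq[m]$, choosing a maximizer with the earliest $t$.

Suppose that the maximum is positive. Then $t>\tau_0$ and $F_t(A)>F_{t-1}(A)$, so $P_t(A)>w(A)P_t([m])$ by (9). By (6), there are $i\in A$ and $j\notin A$ such that an item of $G_i$ is above an item of $G_j$ in $\sigma_t$. The score comparison (7) and the last two inequalities of (8) give $X_t(i,j)\le B$.

On the other hand, neither removing $i$ from $A$ nor adding $j$ to it increases $F_t$. After division by $w_i$ and $w_j$ respectively, these two facts read

$$S_t(i)-\bar S_t\ge K\bigl(1-2w(A)+w_i\bigr),\qquad S_t(j)-\bar S_t\le K\bigl(1-2w(A)-w_j\bigr).$$

Subtracting gives $X_t(i,j)\ge K(w_i+w_j)\ge2B$, a contradiction.

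Thus $F_\tau(A)\le0$ for every $A$. For arbitrary $i$ and $j$, the sets $\{i\}$ and $[m]\setminus\{j\}$ give $S_\tau(i)-\bar S_\tau\le K$ and $\bar S_\tau-S_\tau(j)\le K$. Every gap is therefore at most $2K$, which proves the first claim.

For the converse, suppose that a ranking with the groups of $A$ at the bottom violates (6) by $\varepsilon>0$. Every ranking has the same total exposure as this one and gives $A$ at least as much. By (9), every policy then satisfies

$$\sum_{i\in A,\ j\notin A}w_iw_j\,D^E_\tau(G_i,G_j)\ge\frac{\varepsilon}{Z}$$

for all $\tau\ge1$, so $\overline D^E_\tau$ does not tend to zero. ∎
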